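# The Price of Decentralization in Attack Detection: A Log-Star Law for Stochastic Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attack detection in a linear Gaussian system made of $N$ interconnected subsystems. Each local detector filters out its unknown interconnection signal, retains $d$ attack directions, and reports one of $m$ alarm levels. For fixed false alarm and detection probabilities, we determine the least worst-case energy of a stealthy attack that arbitrary local and fusion rules can guarantee. The result is tight up to constants, uniformly in $N$, $d$ and $m$. For binary alarms the OR rule is optimal in order, and it loses a factor $\sqrt N$, up to logarithms, against unlimited communication. A third level makes the loss logarithmic, and each further level iterates the logarithm. The loss is bounded if and only if $m\ge\log^*N-O(1)$, and the loss factor tends to one if $m-\log^*N\to\infty$. If detectors hear earlier alarms, three levels give a bounded loss, while binary alarms undergo a phase transition along an explicit curve of false alarm and detection probabilities. Under a gain condition, the same orders describe the state degradation relative to the best centralized detector.

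## I. Introduction

Large cyber-physical systems are usually monitored piece by piece. Each operator checks its measurements against its own model and passes a coarse alarm to a coordinator. An attacker can exploit this arrangement by choosing how to divide its effort: it may strike one subsystem hard, perturb all of them slightly, or do anything in between.

Anguluri, Katewa and Pasqualetti [1] asked how much coordination is needed to detect such attacks. They compared a centralized chi-squared test with the OR of local chi-squared tests, and found that either can win for suitable attacks. They left open the characterization of optimal schemes, the analytical comparison of the degradation that different schemes permit, and the analysis of iterative strategies. We address these three questions in the worst case over attacks. The governing resource turns out to be the number of alarm levels.

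**Related work:** Model-based attack detection is developed in [2]. The classical theory of decentralized detection [3]–[5] and the study of feedback in [6] mostly concern simple hypotheses. For a composite Gaussian alternative, sharp rates under communication constraints are obtained in [7]–[9], including the benefit of shared randomness; see [10] for recent extensions. In those papers all sensors observe the same unknown mean. Here every subsystem has its own mean, and the adversary allocates the energy among them. Unknown sets of affected sensors are treated in sequential testing [11], where sensors may transmit repeatedly. Without communication constraints, the minimax theory and the contrast between sum and maximum tests are well known [12], [13].

Three earlier ideas enter our proofs. Quantizers with tower-like ranges were used by Mayekar and Tyagi [14] for gradient compression and mean estimation. Priors tailored to the local rules appear in the chi-squared lower bounds of [15]. Our short key uses the pairwise independent variables of [16]. We know of no earlier log-star lower bound for detection, nor of the exact rates or the phase transition below.

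**Main contributions:** All results are for fixed false alarm and detection probabilities, and for local detectors that act on the processed measurements of [1]. First, we find the order of the optimal stealthy energy for every number of levels. The lower bound covers nonidentical and privately randomized local rules with any fusion rule. Second, we locate at $\log^*N$ levels the transition from unbounded to vanishing loss. Third, we find the optimal order when detectors share a secret key or speak once in turn, except on one critical curve. Finally, we transfer these results to state degradation when the damage of an attack is bounded by a multiple of its local signatures.

**Paper organization:** Section II formulates the problem and Section III describes the detectors. Section IV states the main theorems. Section V constructs attacks and bounds the degradation. Section VI gives an example and Section VII concludes. Proofs are in the Appendix.

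**Mathematical notation:** $\Phi$ is the standard normal distribution function. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the probabilities $\alpha,\delta$ introduced below. We write $a\asymp b$ for $cb\le a\le Cb$. For $N\ge2$ and $d\ge1$, let
$$\ell_0=N,\qquad \ell_{j+1}=\max\{1,\ln\ell_j\},\qquad \log^*N=\min\{j:\ell_j=1\},$$
$$g(L)=\sqrt L+L/\sqrt d .$$
The function $g$ is increasing and subadditive. For $a,L\ge1$, we have $\sqrt L\le g(L)\le2L$ and $\sqrt a\,g(L)\le g(aL)\le a\,g(L)$.

## II. Problem setup and preliminary notions

As in [1], subsystem $i\in\{1,\dots,N\}$ evolves as
$$x_i(k+1)=A_{ii}x_i(k)+B_iu_i(k)+B_i^au_i^a(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).$$
Here $B_iu_i=\sum_{j\ne i}A_{ij}x_j$ is the interconnection term and $u_i^a$ is a deterministic attack. The noises are white, centered, Gaussian and mutually independent, with $\Sigma_{v_i}>0$.

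Let $Y_i$ stack $y_i(0),\dots,y_i(T)$. (The window in [1] starts at time 1. This matters only in Section VI.) Then
$$Y_i=\mathcal O_ix_i(0)+\mathcal F_i^{(u)}U_i+\mathcal F_i^{(a)}U_i^a+e_i,$$
where $U_i$ and $U_i^a$ stack the inputs, and $e_i$ is linear in $w_i,v_i$. Let the rows of $H_i$ be a basis of the left null space of $[\mathcal O_i\ \ \mathcal F_i^{(u)}]$. The *processed measurements* $\widetilde Y_i=H_iY_i$ involve only the local attack and the local noise. They are therefore independent Gaussian vectors.

Assume that $H_i\mathcal F_i^{(a)}$ has rank $d\ge1$ for every $i$. After whitening and a rotation, $\widetilde Y_i$ consists of
$$Z_i\sim\mathcal N(\theta_i,I_d)$$
and independent pure noise, which acts as private randomness. As the attack varies, $(\theta_1,\dots,\theta_N)$ ranges over $\mathbb R^{Nd}$. The number $\lambda_i=\|\theta_i\|^2$ is the local non-centrality parameter of [1]. We call $\sum_i\lambda_i$ the *energy* of the attack, and $s_i=\lambda_i/\sqrt d$ its *strength* at subsystem $i$.

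In an *$m$-level scheme*, detector $i$ maps $\widetilde Y_i$ and its private randomness to one of $m$ symbols. A fusion center applies an arbitrary randomized rule to the $N$ symbols. We also consider two variants.

- In a *sequential* scheme, the detectors speak once each, in a fixed order, and hear all earlier symbols.
- In a *keyed* scheme, the detectors and the center share a random key.

The attacker knows the scheme, but not the realizations of the noise, the coins or the key.

Fix $0<\alpha<\delta<1$. A scheme is *admissible* if its false alarm probability satisfies $P^F\le\alpha$. An attack is *stealthy* if its detection probability satisfies $P^D\le\delta$. Define
$$E_m=\inf_{\text{admissible $m$-level schemes}}\ \ \sup_{\text{stealthy attacks}}\ \sum_{i=1}^N\lambda_i .$$
Define $E_m^{\rm seq}$ and $E_m^{\rm key}$ in the same way. Let $E_\infty$ be the corresponding infimum over all tests based on $(\widetilde Y_1,\dots,\widetilde Y_N)$. It is a lower bound on the other three quantities, and its value is classical [12].

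**Lemma 2.1 (Unlimited communication).** We have $E_\infty\asymp\sqrt{Nd}$. Moreover, $E_\infty/\sqrt{2Nd}\to\Phi^{-1}(\delta)-\Phi^{-1}(\alpha)$ as $Nd\to\infty$.

**Remark 1 (Unequal subsystems).** If the ranks $d_i$ differ, our lower bounds on the energy hold with $d=\min_i d_i$, because the attacker may use fewer directions. The upper bounds hold with $d=\max_i d_i$, because detectors may append artificial noise coordinates. $\square$

## III. Local and decentralized detectors

Our detectors use the statistics $W_i=(\|Z_i\|^2-d)/\sqrt d$. Let $q(t)=\Pr[W_i>t]$ in the absence of attacks. A subscript $0$ on a moment also indicates no attack.

### A. Binary alarms

Let $t$ be the smallest number with $t\ge2$ and $q(t)\le\alpha/N$. The *OR detector* raises an alarm if some $W_i$ exceeds $t$. This is the fusion rule of [1], applied to the vectors $Z_i$.

### B. Graded alarms

Let $m\ge3$. If $m\ge4$ and $\ell_{m-3}=1$, use the detector for $m-1$ levels. Otherwise, put $\varepsilon=\min\{\alpha,1-\delta\}/2$ and
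$$a=4+\ln(1/\varepsilon),\qquad \bar t=2g(a\ell_1),\qquad \bar s=18\,\bar t/\varepsilon .\tag{1}$$
Set $t_j=2g(a\ell_{m-j})$ for $2\le j\le m-1$, so that $t_{m-1}=\bar t$. Choose $t_1\ge2$ such that
$$q(t_1)\,t_1t_2=2q(2).\tag{2}$$
This is possible by continuity, since $t_2\ge1$ and $tq(t)\to0$.

Detector $i$ reports the interval, among those determined by $t_1,\dots,t_{m-1}$, that contains $W_i$. The center computes the scores
$$X_i=\sum_{j=1}^{m-2}t_{j+1}\mathbf 1\{W_i>t_j\}.$$
With $V=\max\{\mathrm{Var}_0X_1,\bar t^{\,2}/N\}$, the *graded detector* raises an alarm if
$$\max_iW_i>\bar t\qquad\text{or}\qquad\sum_i(X_i-\mathbb E_0X_i)>\sqrt{NV/\varepsilon}.$$
Each threshold crossing is thus charged the value of the next threshold.

Define
$$\rho_2=\frac{\sqrt N}{g(\ell_1)},\qquad \rho_m=\sqrt{\frac{g(\ell_{m-2})}{g(\ell_{m-1})}}\quad(m\ge3).$$
The properties of $g$ give
$$(\ell_{m-2}/\ell_{m-1})^{1/4}\le\rho_m\le(\ell_{m-2}/\ell_{m-1})^{1/2}\qquad(m\ge3).\tag{3}$$

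**Lemma 3.1 (Performance of the detectors).** The OR detector ($m=2$) and the graded detector ($m\ge3$) are admissible. Every stealthy attack against them has energy at most $C\rho_m\sqrt{Nd}$.

## IV. Comparison of centralized and decentralized detection

Our main result is that no $m$-level scheme improves on these detectors by more than a constant factor.

**Theorem 4.1 (Price of decentralization).** For all $N\ge2$, $d\ge1$ and $m\ge2$,
$$E_m\asymp\rho_m\sqrt{Nd},$$
with constants that depend only on $\alpha$ and $\delta$.

For large $N$, the ratio $E_m/E_\infty$ has the following order.

| Levels | $d\ge\ln N$ | $d$ bounded |
|---|---|---|
| 2 | $\sqrt{N/\ln N}$ | $\sqrt N/\ln N$ |
| 3 | $(\ln N/\ln\ln N)^{1/4}$ | $(\ln N/\ln\ln N)^{1/2}$ |
| 4 | $(\ln\ln N/\ln\ln\ln N)^{1/4}$ | $(\ln\ln N/\ln\ln\ln N)^{1/2}$ |

For design purposes, the main gain comes from the third level. Nevertheless, no fixed alphabet keeps the loss bounded.

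**Theorem 4.2 (Log-star law).** Let $N\to\infty$, with $d\ge1$ and $m\ge2$ depending arbitrarily on $N$.

1. $E_m/E_\infty$ is bounded if and only if $m-\log^*N$ is bounded below.
2. If $m-\log^*N\to+\infty$, then $E_m/E_\infty\to1$.

We next consider coordination among the local detectors. Let
$$\alpha^*(\delta)=\delta+(1-\delta)\ln(1-\delta)\in(0,\delta).$$

**Theorem 4.3 (Keyed and sequential detection).** For all $N\ge2$ and $d\ge1$:

1. $E_2^{\rm key}\asymp\sqrt{Nd}$, and a key of $2\lceil\log_2N\rceil$ bits suffices.
2. $E_3^{\rm seq}\asymp\sqrt{Nd}$.
3. Binary sequential schemes satisfy
$$E_2^{\rm seq}\asymp\begin{cases}\rho_2\sqrt{Nd},&\alpha<\alpha^*(\delta),\\ \sqrt{Nd},&\alpha>\alpha^*(\delta).\end{cases}$$

For instance, $\alpha^*(1/2)\approx0.153$. Below this false alarm probability, hearing all earlier alarms does not improve the order attained by the OR detector. Above it, one bit per subsystem attains the order of unlimited communication.

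## V. Design of stealthy attacks

The lower bound rests on a property of a single local rule. Let $p_a(s)$ be the probability that the rule sends symbol $a$ under an attack of strength $s$ in a uniformly random direction. Write $p_a=p_a(0)$ and
$$D(s)=\sum_{a:\,p_a>0}\frac{(p_a(s)-p_a)^2}{p_a}.$$
A symbol with $p_a=0$ has probability zero under every attack.

**Lemma 5.1 (Blind spot of a local rule).** There are absolute constants $c_0\in(0,1)$ and $N_0$ with the following property. Suppose that $N\ge N_0$, $m\ge3$ and $R:=c_0\rho_m\ge1$. Then every $m$-level local rule has a strength $s\in[N^{-1/4},N^{1/4}]$ at which $D(s)\le s^2/R^2$.

The reason is that a rule needs a very rare symbol to reveal strong attacks, and two fairly common symbols to reveal weak ones. Between these extremes, the logarithm of the inverse tail probability can grow only exponentially from one symbol to the next. A larger gap hides attacks of intermediate strength.

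The attacker then strikes each subsystem at its blind spot $s_i$, with probability proportional to $1/s_i$. Together with a direct argument for $m=2$, this gives the following.

**Theorem 5.2 (Stealthy attacks against arbitrary schemes).** Every admissible $m$-level scheme, $m\ge2$, has a stealthy attack of energy at least $c\rho_m\sqrt{Nd}$.

Following [1], let $x(0)=0$ and measure degradation by $J=\sum_{k=1}^T\|\mathbb E x(k)\|^2$. Define $J_m$ as $E_m$, with $J$ in place of the energy. Define $J_c$ likewise over all centralized tests that use the raw measurements, the global model and the initial state.

Let $\gamma=\max_i\|C_i^{\mathsf T}\Sigma_{v_i}^{-1}C_i\|$. Let $\kappa$ be the least constant such that $J\le\kappa\sum_i\lambda_i$ for all attacks. If $\kappa=\infty$, some damaging attack leaves no local signature, and $J_m=\infty$ for every $m$.

**Theorem 5.3 (Degradation under the best detectors).** If $\kappa<\infty$, then
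$$\frac{c}{\gamma\kappa}\,\rho_m\le\frac{J_m}{J_c}\le C\gamma\kappa\,\rho_m .$$
For keyed and sequential schemes, the same holds with $\rho_m$ replaced by $E_m^{\rm key}/E_\infty$ and $E_m^{\rm seq}/E_\infty$, respectively.

## VI. An illustrative family of networks

The product $\gamma\kappa$ need not grow with the network or the horizon. Suppose that $C_i=\Sigma_{w_i}=\Sigma_{v_i}=I$, and that the global matrix $A=[A_{ij}]$ satisfies $\|A\|\le\bar a<1$. Let $B_i^a$ be a unit vector orthogonal to the range of $B_i$. The interconnection graph is arbitrary.

The residuals $(B_i^a)^{\mathsf T}(y_i(k+1)-A_{ii}y_i(k))$, for $0\le k<T$, do not involve $x_i(0)$ or $U_i$. Hence they are linear functions of $\widetilde Y_i$. Stacked, they equal $U_i^a$ plus noise with covariance at most $(1+(1+\bar a)^2)I\le5I$. Therefore $d=T$ and $\lambda_i\ge\|U_i^a\|^2/5$.

Also $J\le(1-\bar a)^{-2}\sum_i\|U_i^a\|^2$, so $\gamma\kappa\le5(1-\bar a)^{-2}$. The table in Section IV thus gives the order of $J_m/J_c$ for all these networks, with constants depending also on $\bar a$.

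## VII. Conclusion

We have determined, up to constants, the worst-case cost of reporting local evidence through finitely many alarm levels, and shown that it remains bounded only from about $\log^*N$ levels on. The constants are not optimized, and the critical case $\alpha=\alpha^*(\delta)$ of Theorem 4.3 is open. Our lower bounds concern detectors that filter out the interconnection signals. Local detectors that know the global model could also use the traces that an attack leaves in neighboring subsystems, and their limits remain to be found.

## APPENDIX

For one subsystem, let $P_s$ be the law of $Z$ under an attack of strength $s$ in a uniformly random direction. Put $\Lambda_s=dP_s/dP_0$ and $G_s(t)=P_s[W>t]$. The law of $W$ does not depend on the direction. We use three standard facts.

- **(F1)** Under $P_s$, $\|Z\|^2$ is chi-squared with $d+2K$ degrees of freedom, where $K$ is Poisson with mean $s\sqrt d/2$. The attacked statistic can therefore be realized as $W'=W+\Delta$. Here $W$ has the null law, and $\Delta\ge0$ is independent of $W$, with mean $s$ and variance at most $4s$.
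- **(F2)** $\mathbb E_0e^{\pm tW}\le e^{2t^2}$ for $0\le t\le\sqrt d/4$. In particular, $q(t)\le2e^{-t/4}$ for all $t$.
- **(F3)** $q(2g(L))\le e^{-L}$ for all $L>0$ [17, Lemma 1].

Primes denote attacked quantities under the coupling in (F1). The auxiliary Lemmas A.1–A.4 are at the end of the Appendix.

Given $\varepsilon$, define $\bar t,\bar s$ by (1), and call a strength *large* if it is at least $\bar s$. By (F3) and Lemma A.2(i),
$$Nq(\bar t)\le\varepsilon,\qquad G_s(\bar t)\ge1-\varepsilon\quad\text{for } s\ge\bar s.\tag{4}$$

### Proof of Lemma 2.1

The likelihood ratio for a uniform prior on a sphere in $\mathbb R^{Nd}$ increases with $\sum_i\|Z_i\|^2$; see (8) below. By the Neyman–Pearson lemma, the chi-squared test maximizes the average power on every sphere. Its power is constant on each sphere. Hence $E_\infty$ is the unique non-centrality parameter at which the level-$\alpha$ chi-squared test with $Nd$ degrees of freedom has power $\delta$. This number is positive and finite, and the central limit theorem gives the stated limit. Both claims follow. $\blacksquare$

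### Proof of Lemma 3.1

*Case $m=2$.* Admissibility follows from the union bound. Lemma A.2(iii) gives $q(t)=\min\{q(2),\alpha/N\}\ge c/N$ and $t\ge c\,g(\ell_1)$. Let $\varepsilon=(1-\delta)/2$. If some $s_i\ge18t/\varepsilon$, then $P^D\ge1-\varepsilon>\delta$ by Lemma A.2(i). Otherwise Lemma A.2(ii) gives
$$1-P^D\le\exp\Big(-\sum_iG_{s_i}(t)\Big)\le\exp\Big(-c\,\frac{g(\ell_1)}N\sum_is_i\Big).$$
A stealthy attack therefore has $\sum_is_i\le CN/g(\ell_1)=C\rho_2\sqrt N$.

*Case $m\ge3$.* If $m\ge4$ and $\ell_{m-3}=1$, then $\rho_m=\rho_{m-1}=1$. So we may assume that $m=3$ or $\ell_{m-3}>1$. By (4) and Lemma A.3, $P^F\le2\varepsilon\le\alpha$.

*Step 1 (variance).* The null standard deviation of a score is at most $\sum_{j=1}^{m-2}t_{j+1}\sqrt{q(t_j)}$.

By (2), $q(t_1)\le1/t_2\le\ell_{m-2}^{-1/2}$, so $\ln(e/q(t_1))\ge\ell_{m-1}/2$. Lemma A.2(iii) then yields $t_1\ge c\,g(\ell_{m-1})$. Consequently
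$$t_2^2q(t_1)\le t_2/t_1\le C\rho_m^2 .$$

For $j\ge2$, we have $t_{j+1}\le4a\,e^{\ell_{m-j}}$, and $\sqrt{q(t_j)}\le e^{-2\ell_{m-j}}$ by (F3). These terms sum to at most $4a\sum_{k=2}^{m-2}e^{-\ell_k}$. This is bounded, because $\ell_{k-1}=e^{\ell_k}\ge\ell_k+1$ for $1\le k\le m-3$. Since $\bar t\le C\sqrt N$, we obtain $V\le C\rho_m^2$.

*Step 2 (gain).* We claim that for every $s<\bar s$ there is a $j\le m-2$ with
$$t_{j+1}\big(G_s(t_j)-q(t_j)\big)\ge cs.\tag{5}$$
If $s\le36t_1$, take $j=1$ and use (2), Lemma A.2(ii) and $q(2)\ge c$. Otherwise take the largest $j\le m-2$ with $s>36t_j$. Lemma A.2(i) gives $G_s(t_j)-q(t_j)\ge1/4$. Maximality of $j$, or $s<\bar s$ when $j=m-2$, gives $s\le18t_{j+1}/\varepsilon$. This proves (5).

*Step 3 (detection).* If some strength is large, then $P^D>\delta$ by (4). Otherwise, note that every weight $t_{j+1}$ is at most $\bar t\le\sqrt{NV}$, and that every term of $X_i'-X_i$ is nonnegative. Thus (5) gives $\mathbb E\min\{X_i'-X_i,\sqrt{NV}\}\ge cs_i$. By Lemma A.3, $P^D\ge1-\frac95\varepsilon>\delta$ whenever $\sum_is_i\ge C\rho_m\sqrt N$. $\blacksquare$

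### Proof of Theorem 4.1

Combine Lemma 3.1 and Theorem 5.2. $\blacksquare$

### Proof of Theorem 4.2

*Part 1.* We have $E_m/E_\infty\asymp\rho_m$, and $\rho_2\to\infty$. For $m\ge3$, (3) shows that $\rho_m$ is bounded exactly when $\ell_{m-2}$ is. Starting from $\ell_{m-2}$, it takes $\max\{0,\log^*N-m+2\}$ further iterations to reach 1. So $\ell_{m-2}$ is bounded exactly when this number is.

*Part 2.* Fix a large integer $M\ge16$, and let $N$ be so large that $M<16\ell_1<N^{1/8}$. Form a grid from:

- the multiples of $1/M$ in $[-M,M]$;
- the numbers $16\ell_j$, $j\ge1$, that exceed $M$;
- the points $N^{1/8}$ and $N^{1/4}$.

The grid has at most $\log^*N+2M^2+3$ points, which is eventually at most $m$. Each detector clips $W$ to $[-M,N^{1/4}]$. It rounds the result randomly and without bias to an adjacent grid point $X$, and sends $X$.

If $W\le M$, then $|X|\le|W|+1$. If $W>M$, then $X\le16e^{W/16}$. Indeed, this is clear for $W\ge16\ell_1$, and for $16\ell_{j+1}\le W<16\ell_j$ we have $X\le16\ell_j\le16e^{\ell_{j+1}}$. By (F2), uniformly in $M,N,d$,
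$$\mathbb E_0X^4\le C,\qquad \mathbb E_0(X-W)^2\le M^{-2}+C\,P_0[|W|>M]^{1/2}\le C/M .$$
The null standard deviation $\sigma$ of $X$ is therefore $\sqrt2+O(M^{-1/2})$, and the Berry–Esseen theorem applies uniformly to $\sum_iX_i$.

Fix $\alpha'\in(0,\alpha)$. Raise an alarm if some $X_i\ge N^{1/8}$, or if
$$\sum_i(X_i-\mathbb E_0X_i)>\sigma\sqrt N\,\Phi^{-1}(1-\alpha').$$
The first event has null probability at most $Nq(16\ell_1)\to0$. So the scheme is eventually admissible.

If some $s_i\ge2N^{1/8}$, then $P^D=1-o(1)$ by Lemma A.2(i). Otherwise, round $W_i$ and $W_i'$ with the same uniform variable, so that $0\le X_i'-X_i\le2N^{1/4}$. Using (F1) and $\min\{x,b\}\ge x-x^2/b$,
$$\mathbb E(X_i'-X_i)\ge P_0[|W|\le M]\ \mathbb E\min\{\Delta_i,N^{1/4}-M\}\ge(1-2M^{-2}-o(1))\,s_i .$$

Suppose that $\sum_is_i\ge z\sqrt{2N}$ for a fixed $z>\Phi^{-1}(\delta)-\Phi^{-1}(\alpha)$. The variance of $\sum_i(X_i'-X_i)$ is at most $2N^{1/4}$ times its mean, and its mean is at least of order $\sqrt N$. The ratio of this sum to its mean therefore tends to one in probability. Uniformly over these attacks,
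$$P^D\ge\Phi\Big(\Phi^{-1}(\alpha')+(1-2M^{-2})\,z\sqrt2/\sigma\Big)-o(1).$$
For large $M$ and $\alpha'$ close to $\alpha$, this eventually exceeds $\delta$. Hence $\limsup E_m/\sqrt{2Nd}\le z$, and Lemma 2.1 completes the proof. $\blacksquare$

### Proof of Theorem 4.3

All the quantities lie between $E_\infty$ and $E_2$. So we may take $N$ large. It remains to prove three upper bounds of order $\sqrt{Nd}$, and the lower bound for $\alpha<\alpha^*(\delta)$. For the upper bounds, let $\varepsilon$ be a sufficiently small power of $1/2$, depending only on $\alpha,\delta$. Put $r=\lceil\log_2N\rceil$.

*Part 1.* Regard the key as two uniform elements $k_0,k_1$ of the field with $2^r$ elements. Assign distinct field elements $f_i$ to the detectors. The variables $k_0+k_1f_i$ are uniform and pairwise independent. From them, form pairwise independent indices $j_i$ with
$$\Pr[j_i=j]=\varepsilon2^{-j}\qquad\text{for }1\le j\le\lceil\log_2\bar s\rceil,$$
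and $j_i=0$ otherwise. These probabilities are multiples of $2^{-r}$ for large $N$.

Detector $i$ sends $\mathbf 1\{W_i>\bar t\}$ if $j_i=0$, and $\mathbf 1\{W_i>2^{j_i}\}$ otherwise. The center raises an alarm if a detector with $j_i=0$ sends 1. It also applies the test of Lemma A.3 to the scores
$$X_i=4^{j_i}\mathbf 1\{j_i\ge1,\ W_i>2^{j_i}\}.$$
By (F2), $\mathbb E_0X_i^2\le\sum_{j\ge1}8^jq(2^j)\le V$ for an absolute constant $V\ge1$. For large $N$, all scores are at most $4\bar s^2\le\sqrt{NV}$. If $s_i<\bar s$, then
$$\mathbb E(X_i'-X_i)=\varepsilon\sum_j2^j\big(G_{s_i}(2^j)-q(2^j)\big)\ge cs_i .$$
To see this for $s_i\le72$, apply Lemma A.2(ii) to the term $j=1$. Otherwise apply Lemma A.2(i) to the largest $j$ with $36\cdot2^j<s_i$.

A large strength is detected with probability at least $(1-\varepsilon)^2$. With Lemma A.3, this gives
$$P^F\le2\varepsilon,\qquad P^D\ge1-2\varepsilon\quad\text{whenever }\sum_is_i\ge C\sqrt N.\tag{6}$$
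This proves Part 1. The guarantee (6) also holds for any subset of the detectors, since the center can simulate the others as unattacked.

*Part 2.* Each of the first $2r$ detectors sends the third symbol if $W_i>\bar t$, and a fair bit otherwise. A third symbol triggers an alarm. If none occurs, the $2r$ bits form a uniform key, and the remaining detectors use the scheme of Part 1. Then $P^F\le3\varepsilon$. A large strength among the first $2r$ is detected by (4). If there is none, these strengths sum to at most $2r\bar s\le\sqrt N$, and (6) applies to the rest.

*Part 3, $\alpha>\alpha^*(\delta)$.* Choose $\beta\in(0,1-\delta)$ with $1-\beta+\beta\ln\beta<\alpha$. Put $n=\lfloor N^{1/3}\rfloor$ and $\pi_k=\beta^{k/n}$. The scheme is as follows.

- While no 1 has been sent, detector $i\le n$ sends 1 if $W_i>\bar t$ or if a private coin shows heads. Heads has probability $1-\beta^{1/n}$.
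- If the first $n$ detectors all send 0, there is no alarm.
- If detector $k\le n$ sends the first 1, the next $2r$ detectors send fair bits. The remaining detectors use these bits as the key in Part 1. The center raises an alarm if that scheme does, and otherwise with probability $1-\beta/\pi_{k-1}$.

By (4) and (6),
$$P^F\le3\varepsilon+\sum_{k=1}^n(\pi_{k-1}-\pi_k)\Big(1-\frac\beta{\pi_{k-1}}\Big)=3\varepsilon+1-\beta+\beta\ln\beta+o(1)<\alpha .$$

Consider an attack with $\sum_is_i\ge(C+1)\sqrt N$, where $C$ is the constant in (6). Among the first $n$ indices, let $h$ be the first with heads and $\nu$ the first with $W_i>\bar t$. Set either to $\infty$ if there is none. The two are independent.

Given $\nu=k\le n$, the probability that $h\ge\nu$ and no alarm occurs is at most $\pi_{k-1}\cdot\beta/\pi_{k-1}=\beta$. Given $\nu=\infty$, the event $h=\infty$ has probability $\beta$. So misses with $h\ge\nu$ have probability at most $\beta$.

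For the event $h<\nu$, let $i^*$ be the first index with a large strength, or $\infty$ if there is none. There are three cases.

- If $i^*\le h$, then $W_{i^*}\le\bar t$. This has probability at most $\varepsilon$.
- The event $h<i^*\le h+2r$ has probability at most $2r\ln(1/\beta)/n=o(1)$.
- If $i^*>h+2r$, the first $h+2r$ strengths sum to at most $(n+2r)\bar s\le\sqrt N$. By (6), the conditional miss probability is at most $2\varepsilon$.

Hence $1-P^D\le\beta+3\varepsilon+o(1)<1-\delta$.

*Part 3, $\alpha<\alpha^*(\delta)$.* Now put $\beta=1-\delta$ and $\varepsilon=(\alpha^*(\delta)-\alpha)/2$. Consider an admissible scheme whose stealthy attacks have bounded energy, since otherwise there is nothing to prove.

Construct a path of $N$ symbols recursively. At each step, among the symbols of positive conditional null probability, choose one that maximizes the conditional null probability of no alarm. Let $p_i$ be the conditional null probability of leaving the path at step $i$, and put $\pi_i=\prod_{j\le i}(1-p_j)$. When $p_i>0$, let $b_i$ be the null probability of no alarm given that the path is first left at step $i$.

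Attack only subsystem $i$, with energy too large to be stealthy. The first $i-1$ symbols follow the path with probability $\pi_{i-1}$. Whichever symbol comes next, the conditional probability of no alarm is at least $b_i$. Hence $\pi_{i-1}b_i\le\beta$. The null probability of leaving the path and raising an alarm is therefore at least
$$\sum_i(\pi_{i-1}-\pi_i)\Big(1-\frac\beta{\pi_{i-1}}\Big)_+\ \ge\ \int_{\pi_N}^1\Big(1-\frac\beta x\Big)_+dx .$$
Since $\int_\beta^1(1-\beta/x)\,dx=\alpha^*(\delta)>\alpha$, we must have $\pi_N>\beta$. In particular, $\sum_ip_i\le\ln(1/\beta)$.

Next attack all subsystems, in independent uniform directions, with strength $s=c_1/g(\ln(eN))$, where $c_1\le1/4$. By Lemma A.1(iii) and the Cauchy–Schwarz inequality, each $p_i$ changes by at most $15c_1\max\{p_i,1/N\}$. For small $c_1$ these changes sum to at most $\varepsilon$. The full path then has probability at least $\pi_N-\varepsilon$.

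Let $b$ be the probability of no alarm after the full path. If none of these attacks is stealthy, then $\pi_Nb\le\beta+\varepsilon$. It follows that
$$P^F\ge\int_{\pi_N}^1\Big(1-\frac\beta x\Big)dx+\pi_N-\beta-\varepsilon\ \ge\ \alpha^*(\delta)-\varepsilon>\alpha,$$
a contradiction. So some attack of energy $Ns\sqrt d\ge c\rho_2\sqrt{Nd}$ is stealthy. $\blacksquare$

### Proof of Lemma 5.1

All constants in this proof are absolute. Suppose that $D(s)>s^2/R^2$ throughout $[N^{-1/4},N^{1/4}]$. Order the symbols so that $p_0\ge\dots\ge p_{m-1}$, and put
$$Q_j=\max\Big\{\frac1N,\sum_{a\ge j}p_a\Big\},\qquad L_j=\ln(e/Q_j)\in[1,1+\ln N].$$
For large $N_0$, we have $R\le\sqrt{\ell_1}\le N^{1/8}$ by (3), and all strengths used below lie in the stated interval.

*Step 1 (strong attacks).* If $p_{m-1}>0$, then $D(s)\le1/p_{m-1}$. Taking $s=N^{1/4}$ gives $p_{m-1}\le N^{-1/4}$. This bound also holds if $p_{m-1}=0$. Thus $4L_{m-1}\ge\ell_1$.

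*Step 2 (weak attacks).* We have
$$1/Q_1\le450R^2g(L_1)^2 .$$
This is trivial if $Q_1>1/2$. Otherwise it follows from Lemma A.1(iv) with $s=1/(4g(L_1))$.

*Step 3 (intermediate attacks).* We claim that
$$g(L_{j+1})^2\le576R^2/Q_j,\qquad1\le j\le m-2.\tag{7}$$
If $Q_{j+1}\ge Q_j/2$, then $L_{j+1}\le2L_j$. Hence $g(L_{j+1})^2\le16L_j^2\le32e/Q_j$, which suffices.

Otherwise $Q_j>2/N$, and so $p_j\ge Q_j/2$. Take $s=g(L_{j+1})/12$, and let $\varphi(Z)$ be the probability of sending a symbol $a>j$. By the Cauchy–Schwarz inequality and Lemma A.1(ii),
$$\frac{s^2}{R^2}<D(s)\le\sum_{a\le j}\frac{p_a(s)^2}{p_a}+\mathbb E_0[\Lambda_s^2\varphi]\le\frac2{Q_j}+2\le\frac4{Q_j}.$$
This proves (7).

*Step 4 (counting levels).* Put $b=9\ln(eR)$ and $x_j=L_j+b$. By (7), $L_{j+1}\le576R^2e^{L_j}$. Therefore
$$4x_{j+1}\le(2304R^2+4b)\,e^{L_j}\le e^{x_j}.$$
Starting from Step 1, downward induction gives $4x_j\ge\ell_{m-j}$. In particular, $\ell_{m-2}\le4(L_2+b)$.

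Step 2 gives $e^{L_1}\le CR^2L_1^2$, so $L_1\le Cb$. Combining Step 2 with (7) for $j=1$ gives $g(L_2)\le510R^2g(L_1)$. Hence
$$g(\ell_{m-2})\le4g(L_2)+4g(b)\le CR^2g(b).$$
Finally, $R\le\sqrt{\ell_{m-2}}$ implies $b\le14\ell_{m-1}$. We conclude that $\rho_m^2\le CR^2=Cc_0^2\rho_m^2$, with $C$ independent of $c_0$. This is impossible for small $c_0$. $\blacksquare$

### Proof of Theorem 5.2

Let $\varepsilon=(\delta-\alpha)/2$. If $N$ or $\rho_m$ is below a given constant, Lemma 2.1 suffices. So assume that both are large.

*Case $m\ge3$.* Let $s_i$ be the strength given by Lemma 5.1 for detector $i$. Independently for each $i$, attack with strength $s_i$ in a uniform direction, with probability
$$\eta_i=\frac{\varepsilon R}{s_i\sqrt N}\le1 .$$
The chi-squared divergence of symbol $i$ from its null law is $\eta_i^2D_i(s_i)\le\varepsilon^2/N$.

The total strength has mean $\varepsilon R\sqrt N$, and its variance is at most $N^{1/4}$ times its mean. It is less than half its mean with probability at most $4/(\varepsilon N^{1/4})\le\varepsilon$. Lemma A.4 gives a stealthy attack of energy at least $\varepsilon R\sqrt{Nd}/2$.

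*Case $m=2$.* Put $Q=1/(\varepsilon^2N)\le1/2$. Suppose first that $n\ge N/2$ detectors have both null symbol probabilities at least $Q$. Attack one of them, chosen uniformly, with any strength $s$. By independence under the null, the chi-squared divergence of the symbol vector is
$$n^{-2}\sum_iD_i(s)\le\frac1{nQ}\le2\varepsilon^2,$$
where the sum runs over these $n$ detectors. By Lemma A.4, stealthy attacks of arbitrarily large energy exist.

Otherwise, at least $N/2$ detectors have a symbol of null probability below $Q$. Attack all of them, in independent uniform directions, with strength $s=\varepsilon^2/(22g(L))$, where $L=\ln(e/Q)\le2\ell_1$. By Lemma A.1(iv), the local divergences sum to at most $\varepsilon^2$. Lemma A.4 gives a stealthy attack of energy at least $Ns\sqrt d/2\ge c\rho_2\sqrt{Nd}$. $\blacksquare$

### Proof of Theorem 5.3

Let $Y$ stack all raw measurements, and put $\lambda_Y=(\mathbb EY)^{\mathsf T}\mathrm{Cov}[Y]^{-1}\mathbb EY$. A linear map cannot increase this quadratic form, and $\mathrm{Cov}[Y]$ dominates the covariance of the measurement noise. Hence
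$$J/\kappa\le\sum_i\lambda_i\le\lambda_Y\le\gamma J .$$
This gives $E_m/\gamma\le J_m\le\kappa E_m$, and the same for the two variants. It also gives $J_c\le\kappa E_\infty$.

Choose an $Nd$-dimensional space of attacks on which the map to $(\theta_1,\dots,\theta_N)$ is bijective. On this space, the mean of the whitened $Y$ ranges over an $Nd$-dimensional subspace. By the proof of Lemma 2.1, every admissible centralized test has a stealthy attack with $\lambda_Y=E_\infty$. Thus $J_c\ge E_\infty/\gamma$. Dividing these bounds and applying Theorem 4.1 proves the claim. $\blacksquare$

### Auxiliary results

**Lemma A.1 (Likelihood ratios on rare events).** Let $0\le\varphi(Z)\le1$ satisfy $\mathbb E_0\varphi\le Q$, where $0<Q\le1$. Put $L=\ln(e/Q)$.

(i) $\mathbb E_0\Lambda_s^2\le\exp(\min\{s\sqrt d,\,s^2/2\})$.

(ii) If $s\le g(L)/12$, then $\mathbb E_0[\Lambda_s^2\varphi]\le2$.

(iii) If $s\le1/(4g(L))$, then $\mathbb E_0[(\Lambda_s-1)^2\varphi]\le225s^2g(L)^2Q$.

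(iv) If a local rule has $1-p_0\le Q\le1/2$ and $s\le1/(4g(L))$, then $D(s)\le450s^2g(L)^2Q$.

*Proof.* For an integer $k$, Gaussian integration gives $\mathbb E_0\Lambda_s^k=\mathbb E\exp(\sum_{a<b\le k}\theta_a^{\mathsf T}\theta_b)$, where the $\theta_a$ are independent draws of the random mean. Each inner product is distributed as $s\sqrt d\,\omega$, where $\omega$ is a coordinate of a uniform unit vector. This variable is symmetric, with $|\omega|\le1$ and $\mathbb E\omega^{2k}\le(2k-1)!!/d^k$. This proves (i).

Hölder's inequality for six factors gives $\mathbb E_0\Lambda_s^4\le\mathbb E_0\Lambda_{6s}^2$. In (ii) we have $6s\le\max\{\sqrt L,L/\sqrt d\}$, so $\mathbb E_0\Lambda_s^4\le e^L$. Hence $\mathbb E_0[\Lambda_s^2\varphi]\le\sqrt{e^LQ}=\sqrt e$.

For (iii), rotational invariance and (F1) give
$$\Lambda_s=F(\|Z\|^2),\qquad F(x)=\mathbb E\prod_{k=0}^{K-1}\frac{x}{d+2k}.\tag{8}$$
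Since $F(x)\le\mathbb E(x/d)^K$, we have $\Lambda_s\le e^{sW/2}$. Also $F$ is convex, with
$$F(d)\ge1-\frac{\mathbb E[K(K-1)]}{d}=1-\frac{s^2}4,\qquad 0\le F'(d)\le\frac{\mathbb EK}{d}.$$
Its tangent at $d$ gives $\Lambda_s\ge1-s^2/4-s|W|/2$. Put $s_0=1/(4g(L))$. For $s\le s_0$, convexity yields
$$|\Lambda_s-1|\le e^{s|W|/2}-1+s^2/4\le(s/s_0)\,e^{s_0|W|/2}+s^2/4 .$$
As $s_0L\le\min\{\sqrt L,\sqrt d\}/4$, Hölder's inequality and (F2) give
$$\mathbb E_0[e^{s_0|W|}\varphi]\le(2e^{L/8})^{1/L}Q^{1-1/L}\le7Q .$$
Thus $\mathbb E_0[(\Lambda_s-1)^2\varphi]\le224s^2g(L)^2Q+s^4Q/8$, which proves (iii).

For (iv), let $\varphi$ be the probability of sending a nonzero symbol. By the Cauchy–Schwarz inequality, the nonzero symbols contribute at most $\mathbb E_0[(\Lambda_s-1)^2\varphi]$ to $D(s)$. Symbol 0 contributes $(\mathbb E_0[(\Lambda_s-1)\varphi])^2/p_0$. This obeys the same bound, because $Q\le p_0$. $\blacksquare$

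**Lemma A.2 (Threshold tests).** Let $t\ge2$.

(i) $q(t)\le1/2$, and $G_s(t)\ge1-18/s$ for $s\ge2t$.

(ii) $G_s(t)-q(t)\ge q(t)\,t\min\{s,t\}/6$ for all $s\ge0$.

(iii) $g(\ln(e/q(t)))\le Ct$ for an absolute constant $C$. In particular, $q(2)$ is bounded below by a positive absolute constant.

*Proof.* Part (i) is Chebyshev's inequality, since under $P_s$ the statistic $W$ has mean $s$ and variance at most $2+4s$.

For (ii), let $f_n$ be the $\chi_n^2$ density. Put $z=d+t\sqrt d$ and $b=t\sqrt d/2\ge1$. We use the identities
$$f_{n+2}(x)=\frac xn f_n(x),\qquad\Pr[\chi^2_{n+2}>z]-\Pr[\chi^2_n>z]=2f_{n+2}(z).$$
They show that $f_{d+2k}(z)\ge f_{d+2}(z)$ for $1\le k\le b+1$. They also give
$$2f_{d+2}(z)=\int_z^\infty\Big(\frac xd-1\Big)f_d(x)\,dx\ge\frac{q(t)\,t}{\sqrt d}.$$
By (F1),
$$G_s(t)-q(t)=\mathbb E\sum_{k=1}^K2f_{d+2k}(z)\ge\frac{q(t)\,t}{\sqrt d}\,\mathbb E\min\{K,b\}.$$
Let $\mu=s\sqrt d/2$, which we may assume positive. The Cauchy–Schwarz inequality gives
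$$\mathbb E\min\{K,b\}\ge\mathbb E\frac{K}{1+K/b}\ge\frac{\mu^2}{\mu+(\mu^2+\mu)/b}\ge\frac{\min\{\mu,b\}}3 .$$
This proves (ii).

For (iii), take $s=18t$. Then $1/4\le G_s(t)^2\le q(t)\,\mathbb E_0\Lambda_s^2$. By Lemma A.1(i), $\ln(e/q(t))\le C\min\{t^2,t\sqrt d\}$, and (iii) follows. $\blacksquare$

**Lemma A.3 (Fusion of monotone scores).** Let the pairs $(X_i,X_i')$, $i\le N$, be pairwise independent, with $X_i'\ge X_i$ and $\mathrm{Var}X_i\le V$. Let $V>0$, $0<\varepsilon<1$ and $\tau=\sum_i\mathbb EX_i+\sqrt{NV/\varepsilon}$. Then $\Pr[\sum_iX_i>\tau]\le\varepsilon$. If
$$\mu:=\sum_i\mathbb E\min\{X_i'-X_i,\sqrt{NV}\}\ge5\sqrt{NV}/\varepsilon,$$
then $\Pr[\sum_iX_i'\le\tau]\le\frac95\varepsilon$.

*Proof.* By Chebyshev's inequality, $\sum_iX_i$ is within $\sqrt{NV/\varepsilon}$ of its mean with probability at least $1-\varepsilon$. The sum of the truncated increments has variance at most $\mu\sqrt{NV}$. It is therefore at least $\mu/2>2\sqrt{NV/\varepsilon}$, except with probability at most $4\varepsilon/5$. $\blacksquare$

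**Lemma A.4 (From random to deterministic attacks).** Let $\varepsilon=(\delta-\alpha)/2$, and consider an admissible scheme. Suppose that a random attack has energy at least $E$ with probability at least $1-\varepsilon$. Suppose also that the law of the symbols has chi-squared divergence at most $2\varepsilon^2$ from its null law. Then some deterministic attack of energy at least $E$ is stealthy. For independent symbols, the divergence condition holds if the local divergences sum to at most $\varepsilon^2$.

*Proof.* The total variation distance is at most $\varepsilon$, so the average detection probability is at most $\alpha+\varepsilon$. Conditioned on energy at least $E$, it is at most $(\alpha+\varepsilon)/(1-\varepsilon)\le\delta$. For independent symbols with divergences $D_i$, the joint divergence is $\prod_i(1+D_i)-1\le e^{\varepsilon^2}-1\le2\varepsilon^2$. $\blacksquare$
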